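# The Rate of Convergence of Dykstra's Cyclic Projections Algorithm: Randomly Translated Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ arbitrary nonempty closed convex sets in $\mathbb R^N$ be translated by independent Gaussian vectors with covariance $\sigma^2I$, and let $K$ be the intersection of the translates. Fix in advance a point $x$ and numbers $R\ge\sigma$ and $0<\delta<1$. We show that, with probability at least $1-\delta$, either $d(x,K)>R$ or the iterates of Dykstra's algorithm satisfy

$$\|x_n-P_K(x)\|\le 2e^{-n/(rT)}\,\|x-P_K(x)\|$$

for all $n$, where $T$ is $(R/\sigma\delta)^2$ times a polynomial in $N$ and $\log(rR/\sigma\delta)$. No smoothness, polyhedrality, or constraint qualification is assumed. In particular, for each $x$ the convergence is geometric for almost every choice of translations that leaves $K$ nonempty. For randomly translated half-spaces in any Hilbert space, $T$ can be taken to be a polynomial in $R/\sigma$, $1/\delta$, and $\log r$, independent of the dimension and of the angles between the half-spaces. The factor $(R/\sigma\delta)^2$ is necessary even for two half-planes. Applications are made to randomly perturbed strictly convex quadratic programs and bounded linear programs.

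*AMS subject classification:* Primary 41A65; Secondary 90C25, 90C05, 68Q87.

*Key words:* Dykstra's algorithm, Hildreth's algorithm, a priori error bounds, linear convergence, smoothed analysis, isolation lemma.

## 1 Introduction

Dykstra's algorithm [10], [7] computes the best approximation $P_K(x)$ to a point $x$ from an intersection $K=\bigcap_1^rK_i$ of closed convex sets, using only projections onto the separate sets. It converges whenever $K$ is nonempty. One would like to know, before starting it, how many cycles a given accuracy will require.

When the $K_i$ are half-spaces, the method is also known as Hildreth's algorithm. In that case Iusem and De Pierro [13] and Deutsch and Hundal [9] proved that $\|x_n-P_K(x)\|\le\rho c^n$ with $c<1$. The constant $c$ of [9] is determined by the angles between the bounding hyperplanes. It is sharp for two half-spaces, and it can be arbitrarily close to $1$. The constant $\rho$ depends on the length of an initial phase that is not estimated there, and the algorithm is now known to stall for arbitrarily long periods [2], [22].

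Beyond polyhedra, geometric convergence of the cyclic algorithm has been obtained under structural hypotheses. Wang and Pong [23] prove it for $C^{1,1}$-cone reducible sets under a relative interior condition and a genericity assumption on $x$. Pang [19] proves it for a distributed version under an intersection property. Park [20] gives a variational formula for the worst-case contraction factor of the dual objective, and characterizes when it is less than one.

In this paper we show that slow convergence requires the sets to be in an exceptional position, whatever their shape. We leave the algorithm unchanged and translate each set by an independent Gaussian vector with standard deviation $\sigma$ in each direction. For fixed $x$ and $R\ge\sigma$ we prove that, outside an event of probability $\delta$,

$$d(x,K)\le R\quad\Longrightarrow\quad\|x_n-P_K(x)\|\le2e^{-n/(rT)}d(x,K)\quad\text{for all }n.$$

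Thus about $T\log(2/\varepsilon)$ cycles give relative accuracy $\varepsilon$, the initial phase included. The number $T$ is explicit. Apart from logarithmic factors, it is at most of order

- $N^4(R/\sigma\delta)^2$ for arbitrary closed convex sets in $\mathbb R^N$;
- $\min\{r,R^2/\sigma^2\}^3(R/\sigma\delta)^2$ for half-spaces in any Hilbert space.

In the second case the normals are arbitrary and are not perturbed, yet no angle appears in the bound. In both cases the bound on the number of cycles grows at most like a power of $\log r$ when the other parameters are fixed.

The limit here is the projection onto the intersection of the *translated* sets. Nothing is asserted about any one prescribed position of the sets, or about all points $x$ simultaneously. We show that the factor $(R/\sigma\delta)^2$ is necessary, but we do not claim that the other exponents are sharp.

Section 2 records some deterministic facts about the algorithm. Section 3 contains the main tool (Theorem 3.2), which says that a Gaussian linear perturbation of any lower semicontinuous function on a compact set has quadratic growth, with an explicit constant. The main result is Theorem 4.3 in section 4. Half-spaces are treated in section 5, and applications in section 6.

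We close the introduction with the sources of the ideas used. The framework is the smoothed analysis of Spielman and Teng [21], in the form where bounds may be polynomial in $1/\delta$ [4], [3]. Kelner and Spielman [14] perturbed only right-hand sides in their study of the simplex method. Smoothed bounds for iterative methods, with the whole matrix perturbed, were given by Blum and Dunagan [4] for the perceptron algorithm and by Anagnostides and Sandholm [1] for matrix games.

The dual description of Dykstra's algorithm is due to Han [12] and to Gaffke and Mathar [11], and the passage from an error bound to a linear rate is standard [15]. That quadratic growth holds for almost every linear perturbation, with no control of the constant, is a known consequence of Alexandrov's theorem (see [5]). Theorem 3.2 is a continuous analogue of the isolation lemmas of [17] and [3], and its proof adapts the contact set argument of Alexandrov and Jensen (see [8; Lemma A.3]). Lemma 3.3 is in the spirit of Nazarov's Gaussian perimeter estimates [18]. We know of no earlier smoothed bound for Dykstra's algorithm.

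## 2 General Definitions and Lemmas

Let $X$ be a real Hilbert space, and let $V_1,\dots,V_r$ be nonzero subspaces of dimension at most $m<\infty$. Let $K_1,\dots,K_r$ be nonempty closed convex sets with $K_i+V_i^\perp=K_i$. There are two main examples: arbitrary sets in $X=V_i=\mathbb R^N$, and half-spaces, for which $V_i$ is the line spanned by the normal. Put $K=\bigcap_1^rK_i$ and $D=d(x,K)$, with $D=\infty$ if $K$ is empty. In this section we assume $K\ne\emptyset$.

Let $[n]\in\{1,\dots,r\}$ be congruent to $n$ modulo $r$. Dykstra's algorithm sets $x_0=x$, $e_n=0$ for $n\le0$, and

$$x_n=P_{K_{[n]}}(x_{n-1}+e_{n-r}),\qquad e_n=x_{n-1}+e_{n-r}-x_n\qquad(n\ge1).\tag{2.0.1}$$

Write $h_C(v)=\sup_{y\in C}\langle v,y\rangle$ for the support function of $C$. The correction $e_n$ is normal to $K_{[n]}$ at $x_n$, so

$$e_n\in V_{[n]},\qquad h_{K_{[n]}}(e_n)=\langle e_n,x_n\rangle.\tag{2.0.2}$$

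Let $V=V_1\times\dots\times V_r$, with $\|u\|^2=\sum\|u_i\|^2$. For $u\in V$, let $Su=\sum u_i$, let $|u|_0$ be the number of nonzero components $u_i$, and define

$$\Phi(u)=\tfrac12\|Su\|^2+\sum_{i=1}^r\big[h_{K_i}(u_i)-\langle x,u_i\rangle\big].\tag{2.0.3}$$

After step $n$, the $r$ most recent corrections form a vector $u\in V$ with $x_n=x-Su$. The $j$th *cycle* consists of the steps $(j-1)r<n\le jr$. We denote the vector of corrections at its end by $u^j$, with $u^0=0$. Finally, put

$$G_j=\Phi(u^j)+\tfrac12D^2,\qquad \ell_j=\sum\|x_n-x_{n-1}\|,\qquad a_j^2=\sum\|x_n-x_{n-1}\|^2,$$

where the sums run over the $j$th cycle. Since $x_n-x_{n-1}=e_{n-r}-e_n$, Schwarz's inequality gives

$$\ell_j\le\big(|u^{j-1}|_0+|u^j|_0\big)^{1/2}a_j.\tag{2.0.4}$$

The first two lemmas are essentially known [11], [12].

**Lemma 2.1.** *We have $G_0=D^2/2$, $a_j^2\le2(G_{j-1}-G_j)$, and*

$$\|x_n-P_K(x)\|^2\le2G_j\qquad(n\ge jr).\tag{2.1.1}$$

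*Moreover, $\Phi\ge-D^2/2$ on $V$, $\sum_ja_j^2\le D^2$, and $\|x_n-x\|\le2D$ for all $n$.*

*Proof.* Let $p=P_K(x)$. Since $h_{K_i}(u_i)\ge\langle p,u_i\rangle$,

$$\Phi(u)+\tfrac12D^2\ge\tfrac12\|Su\|^2+\langle p-x,Su\rangle+\tfrac12\|p-x\|^2=\tfrac12\|x-Su-p\|^2.$$

Step $n$ replaces $e_{n-r}$ by $e_n$. By (2.0.2) and the inequality $h_{K_{[n]}}(e_{n-r})\ge\langle e_{n-r},x_n\rangle$, it lowers $\Phi$ by at least

$$\tfrac12\|x-x_{n-1}\|^2-\tfrac12\|x-x_n\|^2+\langle x_n-x,x_n-x_{n-1}\rangle=\tfrac12\|x_n-x_{n-1}\|^2.$$

All the assertions follow from these two facts and $\Phi(0)=0$. ■

**Lemma 2.2.** (1) *For $j\ge1$ and $v\in V$, $\ \Phi(u^j)-\Phi(v)\le\ell_j\sum_i\|u_i^j-v_i\|$.*

(2) *If $\{u^j\}$ is bounded, then $G_j\to0$.*

*Proof.* Write $u=u^j$ and $y_i=x_{(j-1)r+i}$, so that $Su=x-y_r$ and $\|y_i-y_r\|\le\ell_j$.

(1) By (2.0.2), $h_{K_i}(u_i)-h_{K_i}(v_i)\le\langle y_i,u_i-v_i\rangle$. Also $\frac12\|Su\|^2-\frac12\|Sv\|^2\le\langle x-y_r,S(u-v)\rangle$. Hence $\Phi(u)-\Phi(v)\le\sum_i\langle y_i-y_r,u_i-v_i\rangle$.

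(2) We have $\ell_j\le\sqrt r\,a_j\to0$. Since $V$ is finite-dimensional, $x_{jr}$ converges along a subsequence to some $y$. Each $y_i$ has the same limit, so $y\in K$. Along this subsequence, by (2.0.2),

$$\Phi(u^j)=-\tfrac12\|x-y_r\|^2+\sum_i\langle u_i,y_i-y_r\rangle\longrightarrow-\tfrac12\|x-y\|^2\le-\tfrac12D^2.$$

As $G_j$ is nonnegative and nonincreasing, it tends to $0$. ■

**Lemma 2.3.** *Let $\Phi(u^*)=-D^2/2$, $\mu>0$, and $k\ge1$. Suppose that $u^*$, $u^{j-1}$, and $u^j$ each have at most $k$ nonzero components, and that $G_j\ge\frac\mu2\|u^j-u^*\|^2$. Then*

$$G_j\le\Big(1-\frac1{1+16k^2/\mu}\Big)G_{j-1}.$$

*Proof.* By Lemma 2.2(1) and (2.0.4),

$$G_j\le\sqrt{2k}\,a_j\cdot\sqrt{2k}\,\|u^j-u^*\|\le2ka_j\sqrt{2G_j/\mu}.$$

Thus $G_j\le8k^2a_j^2/\mu\le(16k^2/\mu)(G_{j-1}-G_j)$, which is the assertion. ■

To use Lemma 2.3 we need a growth constant $\mu$ and a bound $k$ on the number of nonzero corrections. The random translations will supply both.

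## 3 Gaussian Perturbations

In this section $Y$ is a finite-dimensional Euclidean space, $g$ is a standard Gaussian vector in $Y$, and $Z=\sigma g$ with $\sigma>0$. Recall that a finite convex function on $Y$ is differentiable almost everywhere.

**Lemma 3.1.** *If $\varphi:Y\to\mathbb R$ is convex and $B\subset Y$ is a Borel set, then*

$$\mathbb P(Z\in B)\ge\mathbb E\left[\mathbf 1_B\big(Z+\nabla\varphi(Z)\big)\exp\Big(-\frac{\langle Z,\nabla\varphi(Z)\rangle}{\sigma^2}-\frac{\|\nabla\varphi(Z)\|^2}{2\sigma^2}\Big)\right].$$

*Proof.* The map $\Psi(z)=z+\nabla\varphi(z)$ is a Borel map defined almost everywhere. Since $\nabla\varphi$ is monotone, $\|\Psi(z)-\Psi(z')\|\ge\|z-z'\|$. For any Borel set $B'$, the set $\Psi^{-1}(B')$ is therefore the image of a subset of $B'$ under a $1$-Lipschitz map, and so its Lebesgue measure is at most that of $B'$.

It follows that $\int F(\Psi(z))\,dz\le\int F(z)\,dz$ for every nonnegative Borel function $F$. Take $F$ to be $\mathbf 1_B$ times the density of $Z$. ■

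No convexity is assumed in the next theorem. We shall apply it to sets of sparse vectors.

**Theorem 3.2.** *Let $\Lambda\subset Y$ be compact, and let $f:\Lambda\to(-\infty,\infty]$ be lower semicontinuous and finite somewhere. Let $w>0$ satisfy*

$$w\ge\mathbb E\max_{v\in\Lambda}\langle g,v\rangle,\qquad w\ge\max_{v\in\Lambda}\|v\|.$$

*Let $0<\eta\le1$ and $\mu=\sigma\eta/w$. Then, with probability at least $1-3\eta/2$, there is $u\in\Lambda$ such that*

$$f(v)+\langle Z,v\rangle\ge f(u)+\langle Z,u\rangle+\frac\mu2\|v-u\|^2\qquad\text{for all }v\in\Lambda.\tag{3.2.1}$$

*Proof.* Let $B$ be the set of values of $Z$ for which such a $u$ exists. It is closed, by compactness and lower semicontinuity. Define the finite convex function

$$\varphi(z)=\mu\max_{v\in\Lambda}\Big[\frac\mu2\|v\|^2-f(v)-\langle z,v\rangle\Big].$$

If $\varphi$ is differentiable at $z$ and the maximum is attained at $u=u(z)$, then $\nabla\varphi(z)=-\mu u$. Now

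$$f(v)+\langle z-\mu u,v\rangle-\frac\mu2\|v-u\|^2=f(v)+\langle z,v\rangle-\frac\mu2\|v\|^2-\frac\mu2\|u\|^2,$$

and the right side is least at $v=u$. This says that $z+\nabla\varphi(z)\in B$. By Lemma 3.1, the inequality $e^s\ge1+s$, and the symmetry of $g$,

$$\mathbb P(Z\in B)\ge1+\frac\mu\sigma\,\mathbb E\langle g,u(Z)\rangle-\frac{\mu^2w^2}{2\sigma^2}\ge1-\eta-\frac{\eta^2}2.\qquad■$$

The second consequence of Lemma 3.1 will show that a point which is likely to be near the boundary of a translated convex set is comparably likely to be well outside it.

**Lemma 3.3.** *Let $\psi:Y\to\mathbb R$ be convex with $\|\nabla\psi\|=1$ almost everywhere. Let $\gamma\ge1$ and $t=\sigma/(10\gamma)$. Then*

$$\mathbb P\big(\psi(Z)\ge-2t,\ \|g\|\le\gamma\big)\le2\,\mathbb P\big(\psi(Z)>2t\big).$$

*Proof.* Apply Lemma 3.1 with $\varphi=5t\psi$ and $B=\{\psi>2t\}$. By convexity, $\psi(z+\nabla\varphi(z))\ge\psi(z)+5t$. So on the event on the left, the indicator in Lemma 3.1 equals $1$ and the exponential is at least $e^{-1/2-1/8}>1/2$. ■

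## 4 Intersection of r Closed Convex Sets

Let $C_1,\dots,C_r$ be nonempty closed convex sets with $C_i+V_i^\perp=C_i$. Let $g_1,\dots,g_r$ be independent, with $g_i$ a standard Gaussian vector in $V_i$, and put

$$K_i=C_i+\sigma g_i.\tag{4.0.1}$$

The intersection $K$ may now be empty. Fix $x\in X$, $R\ge\sigma$, and $0<\delta<1$, and set

$$\gamma=\sqrt m+\sqrt{2\log(4r/\delta)},\qquad t=\frac\sigma{10\gamma}.$$

By Gaussian concentration, $\|g_i\|-\mathbb E\|g_i\|$ is sub-Gaussian with variance factor $1$ (see [6]). Since $\mathbb E\|g_i\|\le\sqrt m$, we obtain

$$\mathbb P\big(\max_i\|g_i\|>\gamma\big)\le\delta/4,\qquad\mathbb E\max_i\|g_i\|\le\sqrt m+\sqrt{2\log r}\le\gamma.\tag{4.0.2}$$

Call $\mathcal N\subset X$ a *net* if for each $y$ with $\|y-x\|\le2R$ there is $y'\in\mathcal N$ with $\max_i\|P_{V_i}(y-y')\|\le t$. Finite nets exist because $\sum V_i$ is finite-dimensional. Let $\nu$ be the least cardinality of a net, and define

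$$k_0=\big\lceil3\log(4r^2\nu/\delta)\big\rceil,\qquad k=\min\{r,3k_0\}.\tag{4.0.3}$$

None of these numbers depends on the shapes of the $C_i$ or on the $g_i$.

We use the signed distance

$$s_i(y)=\max\{\langle v,y\rangle-h_{K_i}(v)\mid v\in V_i,\ \|v\|=1\}.$$

It is finite unless $C_i=X$, in which case it is identically $-\infty$. It satisfies $s_i(y)\le s_i(y')+\|P_{V_i}(y-y')\|$. It is nonpositive on $K_i$, and it vanishes at each point of $K_i$ that has a nonzero normal.

**Lemma 4.1.** *With probability at least $1-\delta/2$, we have $\max_i\|g_i\|\le\gamma$ and the following holds. Whenever $\|y-x\|\le2R$ and $I\subset\{1,\dots,r\}$ is a set of consecutive integers with $s_i(y)\le t$ for all $i\in I$, at most $k_0$ indices $i\in I$ satisfy $s_i(y)\ge-t$.*

*Proof.* Fix a net of cardinality $\nu$, a point $y'$ in it, and a set $I$. Consider the disjoint events

$$\mathcal A_i=\{|s_i(y')|\le2t,\ \|g_i\|\le\gamma\},\qquad\mathcal B_i=\{s_i(y')>2t\}.$$

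If $C_i=X$, both are empty. Otherwise $s_i(y')$, as a function of $\sigma g_i\in V_i$, is a maximum of affine functions with unit gradients, and Lemma 3.3 applies. In either case $\mathbb P(\mathcal A_i)\le2\mathbb P(\mathcal B_i)$.

The variables $W_i=1+\frac12\mathbf 1_{\mathcal A_i}-\mathbf 1_{\mathcal B_i}$ are therefore independent and nonnegative, with means at most $1$. If, among the indices in $I$, no $\mathcal B_i$ occurs and at least $k_0$ of the $\mathcal A_i$ occur, then $\prod_{i\in I}W_i\ge(3/2)^{k_0}$. By Markov's inequality this has probability at most

$$(2/3)^{k_0}\le e^{-k_0/3}\le\frac{\delta}{4r^2\nu}.$$

There are at most $r^2\nu$ pairs $(y',I)$. By (4.0.2), with probability at least $1-\delta/2$ this happens for none of them and $\max_i\|g_i\|\le\gamma$.

Now let $y$ and $I$ be as in the statement, and let $y'$ be a net point for $y$. Then no $\mathcal B_i$ with $i\in I$ occurs, and $\mathcal A_i$ occurs for each $i\in I$ with $s_i(y)\ge-t$. The conclusion follows. ■

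The next lemma shows that, apart from a limited number of cycles, only $k$ of the $r$ corrections are nonzero.

**Lemma 4.2.** *Suppose the event of Lemma 4.1 occurs and $D\le R$. Then $|u^j|_0\le k$ for all but at most $200k\gamma^2R^2/\sigma^2$ indices $j$.*

*Proof.* There is nothing to prove if $k=r$, so let $k=3k_0$. Fix $j\ge1$ and write $y_i=x_{(j-1)r+i}$. Group the indices $i=1,\dots,r$ according to the integer part of $t^{-1}\sum_{l=1}^i\|y_l-y_{l-1}\|$. This gives at most $1+\ell_j/t$ sets of consecutive integers.

Let $I$ be one of them, and let $y=y_{\min I}$. Then $\|y-x\|\le2R$ by Lemma 2.1, and $\|y_i-y\|\le t$ for $i\in I$. Since $y_i\in K_i$, we have $s_i(y)\le t$ for all $i\in I$. If $u_i^j\ne0$, then $s_i(y_i)=0$ and so $s_i(y)\ge-t$. By Lemma 4.1, $I$ contains at most $k_0$ such indices.

Writing $n_j=|u^j|_0$ and using (2.0.4), we get

$$n_j\le k_0+\frac{k_0a_j}t\,(n_{j-1}+n_j)^{1/2}\le k_0+\frac{n_{j-1}+n_j}4+\frac{k_0^2a_j^2}{t^2}.$$

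Put $v_j=\max\{n_j-2k_0,0\}$. Then $v_0=0$ and $\frac34v_j\le\frac14v_{j-1}+k_0^2a_j^2/t^2$. Summing, and using $\sum a_j^2\le R^2$, we obtain $\sum v_j\le2k_0^2R^2/t^2$. Each $j$ with $n_j>3k_0$ has $v_j>k_0$. The number of such $j$ is thus at most $2k_0R^2/t^2=200k_0\gamma^2R^2/\sigma^2$. ■

We can now prove the main result.

**Theorem 4.3.** *Let the $K_i$ be given by (4.0.1), let $x\in X$, $R\ge\sigma$, and $0<\delta<1$ be fixed, and let*

$$T=1200\,k^3\gamma^2\Big(\frac R{\sigma\delta}\Big)^2.$$

*With probability at least $1-\delta$, either $d(x,K)>R$ or*

$$\|x_n-P_K(x)\|\le2e^{-n/(rT)}\,\|x-P_K(x)\|\qquad(n=0,1,2,\dots).\tag{4.3.1}$$

*Proof.* The vector $g=(g_1,\dots,g_r)$ is a standard Gaussian vector in $V$, and

$$\sum_ih_{K_i}(u_i)=\sum_ih_{C_i}(u_i)+\langle\sigma g,u\rangle.$$

Hence $\Phi$ is a fixed lower semicontinuous function, finite at $0$, plus $\langle\sigma g,\cdot\rangle$. The same is true of

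$$\Theta(u)=R\|Su\|+\sum_i\big[h_{K_i}(u_i)-\langle x,u_i\rangle\big].$$

Let $\Lambda=\{u\in V\mid\|u\|\le1,\ |u|_0\le k\}$. This set is compact, and $\max_\Lambda\langle g,\cdot\rangle\le\sqrt k\max_i\|g_i\|$. By (4.0.2) we may take $w=\sqrt k\,\gamma$ for it in Theorem 3.2. Put

$$\mu_1=\frac{\sigma\delta}{6w},\qquad\beta=\frac{R^2}{\mu_1},\qquad\mu_2=\frac{\sigma\delta}{6\beta w}=\frac{\sigma^2\delta^2}{36k\gamma^2R^2}.$$

Apply Theorem 3.2 twice with $\eta=\delta/6$: to $\Theta$ on $\Lambda$, where the growth constant is $\mu_1$, and to $\Phi$ on $\beta\Lambda$, where it is $\mu_2$. With probability at least $1-\delta$, both conclusions and the event of Lemma 4.1 hold. Assume this from now on, and assume $D\le R$.

*Step 1: a bound on the corrections.* For all $u\in V$,

$$\Theta(u)\ge R\|Su\|+\langle P_K(x)-x,Su\rangle\ge0=\Theta(0).$$

So the point furnished by Theorem 3.2 for $\Theta$ is $0$, and $\Theta\ge\mu_1/2$ at every unit vector of $\Lambda$. Since $\Theta$ is positively homogeneous,

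$$\Theta(u)\ge\tfrac12\mu_1\|u\|\qquad\text{whenever }|u|_0\le k.$$

On the other hand, $\Phi(u^j)\le0$, so

$$\Theta(u^j)=\Phi(u^j)+R\|Su^j\|-\tfrac12\|Su^j\|^2\le\tfrac12R^2.$$

Therefore $u^j\in\beta\Lambda$ whenever $|u^j|_0\le k$. By Lemma 4.2, this is the case for all but finitely many $j$.

*Step 2: quadratic growth.* By Step 1 and Lemma 2.2(2), $\Phi(u^j)\to-D^2/2$. Since $\Phi\ge-D^2/2$ everywhere, the minimum of $\Phi$ on $\beta\Lambda$ equals $-D^2/2$. The point $u^*\in\beta\Lambda$ furnished by Theorem 3.2 for $\Phi$ thus satisfies $\Phi(u^*)=-D^2/2$, and

$$G_j\ge\tfrac12\mu_2\|u^j-u^*\|^2\qquad\text{whenever }|u^j|_0\le k.$$

*Step 3: contraction.* Let $Q=T/2$. Then

$$1+16k^2/\mu_2=1+576k^3\gamma^2(R/\sigma\delta)^2\le Q.$$

By Lemma 2.3, $G_j\le e^{-1/Q}G_{j-1}$ unless $|u^{j-1}|_0>k$ or $|u^j|_0>k$. By Lemma 4.2 there are at most $400k\gamma^2R^2/\sigma^2\le Q$ such exceptional cycles, and $G_j\le G_{j-1}$ holds in these as well. Hence $G_j\le e^{1-j/Q}D^2/2$ for all $j$.

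Taking $j=\lfloor n/r\rfloor\ge n/r-1$ in (2.1.1), we conclude that

$$\|x_n-P_K(x)\|\le e^{1/2+1/T}e^{-n/(rT)}D\le2e^{-n/(rT)}D.\qquad■$$

**Remarks.** (1) Suppose $\bigcap C_i$ contains a ball of radius $\sigma\gamma$ whose center is within $R$ of $x$. On the event used in the proof, this center lies in $K$. So in this case (4.3.1) itself holds with probability at least $1-\delta$.

(2) The theorem remains true if the $i$th translation has standard deviation $\sigma_i\ge\sigma$. Write it as $\sigma g_i$ plus an independent Gaussian vector, condition on the latter, and absorb it into $C_i$.

From now on, $A$ denotes an absolute constant, not always the same.

**Corollary 4.4.** *Let $C_1,\dots,C_r$ be arbitrary nonempty closed convex sets in $X=V_i=\mathbb R^N$, and let $L=\log(4rNR/\sigma\delta)$. Then the conclusion of Theorem 4.3 holds with*

$$T=A\,\min\{r,NL\}^3\,(N+L)\Big(\frac R{\sigma\delta}\Big)^2.$$

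*Proof.* Here $m=N$, so $\gamma^2\le2N+4L$. The usual comparison of volumes gives $\nu\le(1+4R/t)^N=(1+40\gamma R/\sigma)^N$. Hence $k_0\le ANL$. ■

**Corollary 4.5.** *Let $C_1,\dots,C_r$ be nonempty closed convex sets in $\mathbb R^N$, and let $x\in\mathbb R^N$. For Lebesgue almost every $(z_1,\dots,z_r)$ such that $K=\bigcap(C_i+z_i)$ is nonempty, there is $c<1$ with*

$$\|x_n-P_K(x)\|\le2c^n\|x-P_K(x)\|\qquad\text{for all }n.$$

*Proof.* Take $\sigma=1$ and a positive integer $R$. The translations for which $d(x,K)\le R$ and no such $c$ exists lie in a set of Gaussian measure at most $\delta$, for every $\delta>0$. They therefore form a null set. Now take the union over $R$. ■

## 5 Intersection of Closed Half-Spaces

Let $f_1,\dots,f_r$ be arbitrary unit vectors in a Hilbert space $X$, let $c_1,\dots,c_r$ be real numbers, and let

$$K_i=\{y\in X\mid\langle y,f_i\rangle\le c_i+\sigma g_i\},\tag{5.0.1}$$

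where the $g_i$ are independent standard normal variables. This is (4.0.1) with $V_i=\operatorname{span}\{f_i\}$ and $m=1$. In this case there is a net whose size does not depend on the dimension. The argument is the familiar one for the perceptron algorithm (compare [24]).

**Lemma 5.1.** *For half-spaces, $\nu\le(2r+1)^{4R^2/t^2}$.*

*Proof.* Let $\|y-x\|\le2R$, and start with $y'=x$. If $|\langle y-y',f_i\rangle|>t$ for some $i$, replace $y'$ by $y'\pm tf_i$, using the sign of this inner product. This lowers $\|y-y'\|^2$ by more than $t^2$, so the process stops after at most $\lfloor4R^2/t^2\rfloor$ steps. Hence the points $x+tv$, where $v$ is a sum of $\lfloor4R^2/t^2\rfloor$ terms from $\{0,\pm f_1,\dots,\pm f_r\}$, form a net. ■

**Theorem 5.2.** *Let the $K_i$ be given by (5.0.1), let $x\in X$, $R\ge\sigma$, and $0<\delta<1$ be fixed, and let $L=\log(4r/\delta)$. With probability at least $1-\delta$, either $d(x,K)>R$ or (4.3.1) holds with*

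$$T=A\,L\,\min\Big\{r,\ \frac{L^2R^2}{\sigma^2}\Big\}^3\Big(\frac R{\sigma\delta}\Big)^2.\tag{5.2.1}$$

*Proof.* Here $\gamma^2\le6L$. By Lemma 5.1, $\log\nu\le400\gamma^2(R/\sigma)^2\log(2r+1)$. Thus $k_0\le AL^2R^2/\sigma^2$, and Theorem 4.3 applies. ■

For two half-spaces, (5.2.1) is of order $(R/\sigma\delta)^2\log(8/\delta)$. This is best possible apart from the logarithm. The proof uses the exact rate for two half-spaces found in [9; Theorem 4.1], which we rederive in the case needed.

**Theorem 5.3.** *Let $R\ge\sigma$ and $0<\delta\le1/100$. There are two half-planes of the form (5.0.1) in $\mathbb R^2$ for which, with $x=0$, the following event has probability greater than $\delta$: $d(x,K)\le R$, and every estimate $\|x_n-P_K(x)\|\le\rho e^{-n/(2T)}$ with $\rho,T>0$ that is valid for all $n$ has*

$$T\ge\frac1{6400}\Big(\frac R{\sigma\delta}\Big)^2.$$

*Proof.* Choose the acute angle $\theta$ with $\sin\theta=20\sqrt2\,\sigma\delta/R<0.29$. Let $f_1=(\cos\theta,\sin\theta)$, $f_2=(-\cos\theta,\sin\theta)$, and $c_1=c_2=0$. The two boundary lines meet at

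$$p=(p_1,p_2)=\Big(\frac{\sigma(g_1-g_2)}{2\cos\theta},\ \frac{\sigma(g_1+g_2)}{2\sin\theta}\Big).$$

The coordinates of $p$ are independent centered normal variables. The first has standard deviation less than $3\sigma/4$, and the second has standard deviation $R/(40\delta)$. So the event

$$|p_1|\le R/2,\qquad-3R/4\le p_2\le-R/2$$

has probability at least $\frac25\cdot3\delta>\delta$. Assume that it occurs.

Write $-p=\lambda_1f_1+\lambda_2f_2$. Then $\lambda_1+\lambda_2=-p_2/\sin\theta$ exceeds $|\lambda_1-\lambda_2|=|p_1|/\cos\theta$, so both $\lambda_i$ are positive. Hence $P_K(0)=p$, and $d(0,K)=\|p\|\le R$.

Write the current corrections as $(\lambda_i-\varepsilon_i)f_i$, so that $x_n-p=\varepsilon_1f_1+\varepsilon_2f_2$. Initially $\varepsilon_i=\lambda_i$. Since $\langle f_1,f_2\rangle=-\cos2\theta$, a step onto $K_1$ replaces $\varepsilon_1$ by $\min\{\lambda_1,\varepsilon_2\cos2\theta\}$, and symmetrically for $K_2$. The $\varepsilon_i$ therefore stay positive and tend to zero, and eventually each new value is $\cos2\theta$ times the one computed just before it.

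It follows that $\|x_n-p\|^{1/n}\to\cos2\theta$. Any estimate of the stated form thus requires

$$\frac1{2T}\le-\log(1-2\sin^2\theta)\le4\sin^2\theta=3200\Big(\frac{\sigma\delta}R\Big)^2.\qquad■$$

## 6 Applications

### Linear Inequalities with Perturbed Normals

If the normals are perturbed as well, as in [21], the restriction $d(x,K)\le R$ can be removed.

**Corollary 6.1.** *Let $K_i=\{y\in\mathbb R^N\mid\langle y,f_i\rangle\le c_i\}$, where the vectors $(f_i,c_i)\in\mathbb R^{N+1}$ are independent and Gaussian, with means of norm at most $1$ and covariance $\sigma^2I$, $0<\sigma\le1$. Fix $x$ with $\|x\|\le1$. With probability at least $1-3\delta$, either $K$ is empty or (4.3.1) holds with $T$ bounded by a fixed polynomial in $r$, $N$, $1/\sigma$, and $1/\delta$.*

*Proof.* Let $M=2Nr/(\sigma\delta)$ and $b=\max_i|c_i|$, so that $\mathbb Eb\le2\sqrt r$. For each of the $2N$ facets $F$ of the cube $[-1,1]^N$, put

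$$\psi_F=\min_{v\in F}\max_i\big(\langle v,f_i\rangle-c_i/M\big).$$

Suppose $K$ contains a point $y$ but misses $[-M,M]^N$. Then every $\psi_F$ is positive, while $\psi_F\le b/M$ for a facet containing $y/\|y\|_\infty$.

If $F$ is given by $v_l=\pm1$, then adding $s$ to the $l$th coordinate of every $f_i$ changes $\psi_F$ by $\pm s$. The average of these $r$ coordinates is normal with variance $\sigma^2/r$. It is independent of their deviations from the average and of all the other data. Conditioning on these, we find

$$\mathbb P(0<\psi_F\le b/M)\le\frac{\sqrt r\,\mathbb Eb}{\sqrt{2\pi}\,\sigma M}\le\frac\delta{2N}.$$

So with probability at least $1-\delta$, either $K$ is empty or $d(x,K)\le R:=1+M\sqrt N$.

With probability at least $1-\delta$, all the $\|f_i\|$ are at most $\Gamma=1+\sqrt N+\sqrt{2\log(r/\delta)}$. Given such normals, the half-spaces undergo independent Gaussian translations with standard deviations $\sigma/\|f_i\|\ge\sigma/\Gamma$. Now apply Theorem 5.2, together with Remark (2), with $\sigma/\Gamma$ in place of $\sigma$. ■

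### Quadratic Programming

Consider minimizing $\frac12\langle Hy,y\rangle+\langle q,y\rangle$ over the intersection of the half-spaces (5.0.1) in $\mathbb R^N$, where $H$ is symmetric with least eigenvalue $\lambda>0$. As observed in [9], this is the problem of projecting $x=-H^{-1}q$ in the inner product $\langle H\cdot,\cdot\rangle$.

In that inner product the normals are the vectors $H^{-1}f_i$, which have norm at most $\lambda^{-1/2}$. The translations therefore have standard deviations at least $\sigma\sqrt\lambda$. Also, $\frac12d(x,K)^2$ is the amount by which the constrained minimum exceeds the unconstrained one.

Fix $\Delta\ge\lambda\sigma^2/2$. By Theorem 5.2 and Remark (2), with probability at least $1-\delta$, either this excess is greater than $\Delta$ or (4.3.1) holds in the $H$-norm. Here $T$ is given by (5.2.1) with $R^2/\sigma^2$ replaced by $2\Delta/(\lambda\sigma^2)$.

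### Linear Programming

Mangasarian [16] showed that a solvable linear program can be solved by projecting a sufficiently distant point onto its feasible set, and it was proposed in [9] to compute this projection by Dykstra's algorithm. We show that, for bounded feasible sets, this method has polynomial smoothed complexity. Only the right-hand sides and the cost vector need to be perturbed.

**Theorem 6.2.** *Let $K\subset\mathbb R^N$ be the intersection of the half-spaces (5.0.1). Let $q=\bar q+\sigma g_0$, where $\bar q$ is fixed and $g_0$ is a standard Gaussian vector independent of $g_1,\dots,g_r$. Fix $R\ge\sigma$ and $0<\delta<1$, and put*

$$M=\frac{4rR^2\sqrt N}{\sigma^2\delta^2},\qquad R'=R+M\|q\|.$$

*With probability at least $1-3\delta$ the following holds. If $K$ is nonempty and lies in the ball $\|y\|\le R$, then $\langle q,\cdot\rangle$ has a unique minimizer $y^*$ on $K$, and Dykstra's algorithm started at $x=-Mq$ satisfies*

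$$\|x_n-y^*\|\le2R'e^{-n/(rT)}\qquad\text{for all }n,$$

*where $T$ is given by (5.2.1) with $R'$ in place of $R$.*

*Proof.* First condition on $K$, assumed nonempty and contained in the ball. Apply Theorem 3.2 with $\Lambda=K$, $f=\langle\bar q,\cdot\rangle$, $w=R\sqrt N$, and $\eta=\delta/2$. Outside an event of probability at most $\delta$, there is $y^*\in K$ with

$$\langle q,y-y^*\rangle\ge\frac\mu2\|y-y^*\|^2\quad(y\in K),\qquad\mu=\frac{\sigma\delta}{2R\sqrt N}.\tag{6.2.1}$$

Let $\tau=\sigma\delta/r$. If the $i$th constraint is inactive at the unique minimizer $y^*$, then by convexity $y^*$ is also the unique minimizer when that constraint is deleted. The latter point does not depend on $g_i$. Hence the probability that the $i$th slack at $y^*$ lies in $(0,\tau]$ is at most $\tau/\sigma$. So outside a second event of probability at most $\delta$, every inactive constraint has slack greater than $\tau$.

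Then $y^*+\tau(y-y^*)/\|y-y^*\|\in K$ for every $y\in K\setminus\{y^*\}$. Applying (6.2.1) to this point gives $\langle q,y-y^*\rangle\ge\frac12\mu\tau\|y-y^*\|$. Since $\frac12M\mu\tau=R\ge\|y^*\|$, we obtain

$$\langle-Mq-y^*,\,y-y^*\rangle\le0\qquad(y\in K).$$

That is, $y^*=P_K(-Mq)$.

Finally, $d(-Mq,K)\le R'$, and $q$ is independent of $K$. Applying Theorem 5.2 conditionally on $q$ excludes a third event of probability at most $\delta$, and gives the estimate. ■

## References

1. I. Anagnostides and T. Sandholm, *Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis*, Advances in Neural Information Processing Systems **37** (2024).
2. H.H. Bauschke, R.S. Burachik, D.B. Herman, and C.Y. Kaya, *On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections*, Optim. Lett. **14** (2020), 1975–1987.
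3. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. **35** (2006), 855–881.
4. A. Blum and J. Dunagan, *Smoothed analysis of the perceptron algorithm for linear programming*, Proc. 13th ACM–SIAM Symposium on Discrete Algorithms, 2002, pp. 905–914.
5. J. Bolte, A. Daniilidis, and A.S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res. **36** (2011), 55–70.
6. S. Boucheron, G. Lugosi, and P. Massart, **Concentration Inequalities**, Oxford University Press, 2013.
7. J.P. Boyle and R.L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in **Advances in Order Restricted Statistical Inference**, Springer, 1986, pp. 28–47.
8. M.G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. **27** (1992), 1–67.
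9. F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case*, Numer. Funct. Anal. Optim. **15** (1994), 537–565.
10. R.L. Dykstra, *An algorithm for restricted least squares regression*, J. Amer. Statist. Assoc. **78** (1983), 837–842.
11. N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika **36** (1989), 29–54.
12. S.P. Han, *A successive projection method*, Math. Programming **40** (1988), 1–14.
13. A.N. Iusem and A.R. De Pierro, *On the convergence properties of Hildreth's quadratic programming algorithm*, Math. Programming **47** (1990), 37–51.
14. J.A. Kelner and D.A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, Proc. 38th ACM Symposium on Theory of Computing, 2006, pp. 51–60.
15. Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res. **46** (1993), 157–178.
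16. O.L. Mangasarian, *Normal solutions of linear programs*, Math. Programming Study **22** (1984), 206–216.
17. K. Mulmuley, U.V. Vazirani, and V.V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7** (1987), 105–113.
18. F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, in **Geometric Aspects of Functional Analysis**, Lecture Notes in Math. 1807, Springer, 2003, pp. 169–187.
19. C.H.J. Pang, *Linear convergence of distributed Dykstra's algorithm for sets under an intersection property*, arXiv:1812.03773.
20. J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.
21. D.A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.
22. C. Vestini and I. Kempf, *Fast-forwarding stalling in Dykstra's algorithm*, arXiv:2511.18132.
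23. X. Wang and T.K. Pong, *Convergence rate analysis of a Dykstra-type projection algorithm*, arXiv:2301.03026.
24. T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res. **2** (2002), 527–550.
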